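\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{\|#1\|_{\star}}

\title{How many sources can be recovered\\ from cross correlations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many sources can be located from the cross correlations of $N$ measurements when the measurement matrix is incoherent, the positions are arbitrary, and only the phases are random. The answer depends on the ratio $\gamma$ of the weakest to the strongest intensity. For every fixed $\gamma<1$ the limit is of order $N/\ln N$. Beyond it no method can guarantee the support, even with exact data and unlimited computation. This rules out the level $N/\sqrt{\ln N}$ stated by Moscoso, Novikov, Papanicolaou and Tsogka. For equal intensities the obstruction disappears. A convex program then recovers $M$ sources among $K$ pixels from $N=O(M\ln(eK/M))$ measurements, for every matrix of coherence $O(1/\sqrt N)$ and every support, even one with linearly dependent columns. For $\gamma$ close to one the limit is $N/(1+(1-\gamma)^2\ln N)$. Our bounds agree up to constants for all $\gamma$, apart from a narrow range where they may differ by a factor $(\ln\ln N)^3$.
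\end{abstract}

\noindent{\it Keywords}: quadratic data, coherence, random phases, support recovery, $\ell_1$-minimization

\section{Introduction}

In passive imaging, the fields recorded by an array are often replaced by their cross correlations before an image is formed \cite{GP}. After discretization, the sources are described by a vector $\rho\in\C^K$ with $M\ll K$ nonzero entries. The fields and their correlations are
\begin{equation}\label{data}
b=\A\rho\in\C^N,\qquad B=b\,b^*=\A X\A^*,\qquad X=\rho\rho^*.
\end{equation}
The matrix $\A$ is dictated by the physics, and often the only property of it that can be checked is that its normalized columns have inner products of size $O(1/\sqrt N)$. This guarantees recovery of all signals with $M\lesssim\sqrt N$ \cite{DE}. The Dirac comb shows that one cannot go further for all signals \cite{DS}.

Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT} keep only the diagonal of $X$ as unknown and absorb the remaining terms with a Noise Collector \cite{NC}. They analyze this method in a model well suited to imaging. The matrix, the positions and the strengths of the sources are fixed, and the phases alone are random. Their Theorem~3 states that the support is then recovered for $M\le\alpha N/\sqrt{\ln N}$. The ratio $\gamma$ between the smallest and the largest intensity enters only through constants.

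This raises a question about the model itself. \emph{How many sources can be located in it by any method at all, and does it matter whether they are equally strong?}

Earlier results do not settle this. With random phases, thresholding works for $M\lesssim\gamma N/\ln K$ \cite{SV}. If the support is random too, $\ell_1$-minimization reaches $N/\ln K$ under a bound on $\|\A\|$ \cite{Tr08,CP}, and for spikes and sines exhaustive search reaches $N/\sqrt{\ln N}$ \cite{CR}. Experiments with random supports indicate that many deterministic matrices perform like Gaussian ones \cite{Mon}. For a fixed support, the closest result known to us is Tropp's sparsity gap \cite{Tr10}. It shows, for sparsity up to a small multiple of $N$, that a competing representation of a generic signal must share most of its columns with the true one. It does not decide the remaining columns.

Our main result, Theorem~\ref{main}, says that the recoverable sparsity is of order
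\[
\min\Big\{N,\ \sqrt N+\frac{\gamma N}{(1-\gamma)^2\ln N}\Big\},
\]
with a possible loss of $(\ln\ln N)^3$ in a narrow range of $\gamma$. It has three ingredients. Theorem~\ref{impossible} is an impossibility result for exact data. It shows that Theorem~3 of \cite{MNPT} fails for every fixed $\gamma<1$, and that no change of algorithm can repair it. Theorem~\ref{equal} shows that for $\gamma=1$ and $K=O(N)$ a convex program recovers a number of sources proportional to $N$. We know of no earlier guarantee of this order that assumes only incoherence and allows every support. Theorem~\ref{almost} connects the two regimes.

Section~\ref{sec:model} describes the model and Section~\ref{sec:theory} states the results. Section~\ref{sec:algo} discusses computation, and Section~\ref{sec:end} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Sources with random phases}\label{sec:model}

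\subsection{The matrix and the signal}

The columns $a_1,\dots,a_K$ of $\A$ have unit length, and
\begin{equation}\label{coh}
|\langle a_j,a_k\rangle|\le\mu=\frac{\Delta}{\sqrt N}\qquad\text{for } j\ne k .
\end{equation}
Thus all entries of $H=\A^*\A-\mathrm{Id}$ have modulus at most $\mu$. The signal is $\rho_k=r_k\omega_k$, where the amplitudes $r_k\ge0$ are deterministic and the phases $\omega_k$ are independent and uniform on the unit circle $\mathbb T$. Its support is denoted by $S$. For $0<\gamma\le1$, we call the amplitudes \emph{admissible} if
\begin{equation}\label{adm}
|S|\le M\quad\text{and}\quad 1-\delta\le r_k\le1\ \text{ for }k\in S,\qquad\text{where }\delta=1-\sqrt\gamma .
\end{equation}
The intensities $r_k^2$ then lie in $[\gamma,1]$, and $\delta\le1-\gamma\le2\delta$.

We write $c,C$ for positive constants that may change from line to line. They are absolute unless stated otherwise. The restriction of a vector $x$ to a set $T$ is $x_T$, and $x_{(1)}\ge x_{(2)}\ge\cdots$ are the moduli of its entries in decreasing order.

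\subsection{The recoverable sparsity}

A \emph{decoder} is a rule, possibly randomized, that knows $\A$, $M$ and $\gamma$ and maps $B$ to an estimate of $S$. Its running time is not restricted. The matrix $B$ determines $b$ up to a phase. Multiplying any such representative by an independent uniform phase gives a vector with the law of $b$. We may therefore let decoders act on $b$.

Fix $\Delta\ge\sqrt2$ and $\kappa>0$. We define $M_*(N,\gamma)$ as the largest $M\le N$ with the following property. For every $K$ and every matrix satisfying (\ref{coh}), some decoder finds $S$ with probability at least $1-N^{-\kappa}$ for all admissible amplitudes.

\section{The limits of support recovery}\label{sec:theory}

\begin{theorem}\label{main}
Let
\[
M_0=\min\Big\{N,\ \sqrt N+\frac{\gamma N}{\delta^2\ln N}\Big\},
\]
with $M_0=N$ if $\gamma=1$. There are $c$, $C$ and $N_0$, depending only on $\Delta$ and $\kappa$, such that the following holds for all $N\ge N_0$ and $0<\gamma\le1$.

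(i) $M_*(N,\gamma)\le CM_0$.

(ii) $M_*(N,\gamma)\ge cM_0$, except possibly when
\begin{equation}\label{window}
(\ln\ln N)^{-12}<\delta^2\ln N<(\ln\ln N)^3 .
\end{equation}
In the range (\ref{window}), $M_*(N,\gamma)\ge cN/(\ln\ln N)^3$.
\end{theorem}

In particular, $M_*\asymp N/\ln N$ for fixed $\gamma<1$, while $M_*\asymp N$ for $\gamma=1$. The order $N/\sqrt{\ln N}$ is attainable if and only if $1-\gamma=O((\ln N)^{-1/4})$. Theorem~\ref{main} is deduced in \ref{pf:main} from the results below.

\subsection{Sources of unequal strength}

Let $F$ be the unitary discrete Fourier matrix. We call the columns of $\mathrm{Id}$ spikes and those of $F$ sines.

\begin{theorem}\label{impossible}
Let $N$ be a power of two and $\A=[\,\mathrm{Id}\,|\,F\,]$, so that $K=2N$ and $\Delta=1$. Let $0<\gamma<1$ and $4\sqrt N\le M\le N$, and put $\theta=\gamma N/(\delta^2M)$. For every decoder there are admissible amplitudes, with smallest intensity $\gamma$ and largest intensity $1$, for which the probability of finding the support is at most
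\begin{equation}\label{success}
\min\Big\{1-\tfrac14e^{-C\theta},\ \ C\,\frac{N}{M^2}\,e^{C\theta}\Big\}.
\end{equation}
\end{theorem}

The proof is in \ref{pf:impossible}. The mechanism is that a comb of $h$ spikes equals a sum of $N/h$ sines with very small coefficients. Suppose the signal contains all these sines and all teeth of the comb but one. Subtracting a multiple of the comb can cancel one tooth and fill the gap. The compensating change in the sines is hidden in their unknown amplitudes. If $h$ is a small multiple of $\ln N$, then among many combs there is one for which the wrong explanation is the more likely.

The spikes are not essential. Multiplying $\A$ by the unitary circulant matrix with entries $N^{-1/2}e^{i\pi(j-k)^2/N}$ loses no information. It turns the columns into chirps and plane waves, all with entries of equal modulus.

\begin{remark}
For fixed $\gamma<1$ and $M=\alpha N/\sqrt{\ln N}$, the bound (\ref{success}) is $N^{-1+o(1)}$ for every $\alpha>0$. This contradicts Theorem~3 of \cite{MNPT}. The proof there uses Theorem~5 of \cite{MNPT}, a Hanson--Wright inequality without the operator norm term, which is false. For independent signs $\xi_i$ and $\Xi=\sum_{i\ne j\le n}\xi_i\xi_j$, it would give $\Prob(\Xi>tn)\le2e^{-t^2/32}$. But $\Xi/n$ converges in law to $g^2-1$, with $g$ standard normal, and this variable has an exponential tail.
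\end{remark}

\subsection{Sources of equal strength}

When all amplitudes equal one, there is no room to hide a perturbation. To use this we add a bound on the entries to $\ell_1$-minimization. Allowing also for a noise level $\sigma\ge0$, we solve
\begin{equation}\label{program}
\min\|x\|_1\quad\text{subject to}\quad\|x\|_\infty\le1,\quad\|\A^*(\A x-b)\|_\infty\le\sigma .
\end{equation}
For $\sigma=0$ and $b=\A\rho$, the last constraint is $\A x=b$. The program is not new. Its residual constraint is that of \cite{CT}, and bounds on the entries have been studied for random or generic matrices in \cite{DT,MR,KKLP}. What is new is the guarantee.

\begin{theorem}\label{equal}
Let $\A$ satisfy (\ref{coh}). Fix any support $S$ of size $M$ and any amplitudes $r_k\le1$, and suppose
\begin{equation}\label{rate}
\mu^2M\ln(eK/M)\le c .
\end{equation}
With probability at least $1-Ce^{-c/\mu}$ over the phases, the following holds. Whenever $b=\A\rho+e$ with $\|\A^*e\|_\infty\le\sigma$, every solution $\hat\rho$ of (\ref{program}) satisfies
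\[
\|\hat\rho-\rho\|_1\le256\sum_{k\in S}(1-r_k)+520\,M\sigma .
\]
In particular, if $r_k=1$ on $S$ and $\sigma=0$, then $\rho$ is the unique solution.
\end{theorem}

The proof is in \ref{pf:equal}. Condition (\ref{rate}) reads $N\ge C\Delta^2M\ln(eK/M)$, the number of measurements familiar from Gaussian matrices. Nothing is assumed about $\|\A\|$ or about the conditioning of the columns in $S$.

The reason is geometric. A feasible error must point into the unit disc at every source, so it must lie in $M$ independent random half-planes. Incoherence makes the set of possible errors too small for this to happen.

The failure probability has the right form. If $S$ is the support of the Dirac comb $w\in\ker[\,\mathrm{Id}\,|\,F\,]$, with $2\sqrt N$ entries, then with probability $4^{-\sqrt N}$ all the numbers $\re(\bar\omega_kw_k)$, $k\in S$, are negative. A small step along $w$ then lowers every amplitude.

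\subsection{Sources of almost equal strength}

For $\delta>0$, Theorem~\ref{equal} bounds the average error per source by $C\delta$. Exact support recovery needs a bound at every pixel, which the next result provides.

\begin{theorem}\label{almost}
Let $\A$ satisfy (\ref{coh}). Suppose $0<\delta\le1/4$ and $\eps:=\mu^2M\le c$, and put $\Lambda=1+\sqrt\eps\,\ln^{3/2}(1/\delta)$. There is a decoder whose error probability is at most
\begin{equation}\label{err}
CM\exp\Big(-\frac{c}{\eps\,\delta^2\Lambda^8}\Big)+C\exp\Big(-\frac{c\,\delta}{\mu}\Big)
\end{equation}
for all admissible amplitudes.
\end{theorem}

When $\Lambda$ and $\Delta$ are bounded, the first exponent has the order of $\theta$ in Theorem~\ref{impossible}. The decoder, constructed in \ref{pf:almost}, starts from a rough estimate and reflects each entry in the unit circle by $z\mapsto1/\bar z$. The purpose of the reflection is the identity
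\begin{equation}\label{shell}
\E\,\frac1{\overline{r\omega+v}}=\E\,\frac{\omega}{r}\sum_{l\ge0}\Big(-\frac{\bar v\omega}{r}\Big)^l=0\qquad\text{for }|v|<r .
\end{equation}
A small error $v$ that is independent of the phase thus becomes a centered error. Centered errors cancel when the interference of the other sources is subtracted from a pixel.

\section{Algorithmic implementation}\label{sec:algo}

For fixed $\gamma<1$ and $K$ polynomial in $N$, the optimal order is attained by thresholding \cite{SV}. One keeps the pixels where $a_k^*Ba_k=|\rho_k+(H\rho)_k|^2$ exceeds $\gamma/4$. These numbers are the inner products of the data with the columns $\bar a_k\otimes a_k$ of the reduced matrix of \cite{MNPT}. Hoeffding's inequality, applied to real and imaginary parts, gives
\begin{equation}\label{thr}
\Prob\big(|(H\rho)_k|\ge\sqrt\gamma/2\big)\le4\exp\Big(-\frac{\gamma}{16\mu^2M}\Big).
\end{equation}

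For $\gamma=1$, one nonzero column of $B$ gives $b$ up to a global phase, so $N$ correlations suffice. Program (\ref{program}) is a second-order cone program in the $K$ unknowns of the linear problem. In a proximal method, the only change from $\ell_1$-minimization is that soft thresholding at level $t$ is followed by clipping:
\[
z\mapsto\frac z{|z|}\min\big\{1,\ \max\{0,|z|-t\}\big\}.
\]
If a source at pixel $k$ is known to have strength $R_k$ when present, one uses the constraints $|x_k|\le R_k$. The proof of Theorem~\ref{equal} is unchanged, with $R_k-r_k$ in place of $1-r_k$.

The decoder of Theorem~\ref{almost} uses exhaustive search and exact data. We do not claim that it is efficient.

\section{Conclusions}\label{sec:end}

With an incoherent matrix, arbitrary positions and random phases, the number of sources that can be located is governed by the spread of their strengths. A fixed spread limits every method to the order $N/\ln N$. Without spread the limit is of order $N$, and for $K=O(N)$ a convex program attains it. The change occurs near $1-\gamma=(\ln N)^{-1/2}$. We have not removed the factor $(\ln\ln N)^3$ in the range (\ref{window}), and we leave open whether the intermediate regime can be reached in polynomial time.

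\appendix

\section{Proofs of the theorems}\label{sec:proofs}

The proofs of Theorems~\ref{equal} and \ref{almost} use Lemma~\ref{lem}, which is stated and proved independently in \ref{pf:lemma}.

\subsection{Proof of Theorem~\ref{impossible}}\label{pf:impossible}

We draw the amplitudes at random and bound the average probability of success. Some fixed choice of amplitudes then obeys the same bound.

\paragraph{Step 1. A smooth law on the annulus.}
Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $[0,1/2]$ and equal to one on $[1/8,3/8]$. Let $\varphi(z)=Z^{-1}\phi((1-|z|)/\delta)$, normalized by $\int_\C\varphi^2=1$, so that $Z^2\asymp\delta$. Then $\varphi^2$ is a radial probability density supported in $1-\delta/2\le|z|\le1$. The overlap $g(t)=\int\varphi(z)\varphi(z+t)\,dz$ depends only on $|t|$. We claim that, for some $0\le\lambda\le C/\delta^2$,
\begin{align}
\ln g(t)&=-\lambda|t|^2+O(|t|^4/\delta^4)&&\text{for }|t|\le c\delta,\label{g1}\\
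g(t)&\ge\exp(-C|t|^2/\delta^2)&&\text{for }|t|\le1.\label{g2}
\end{align}
By Plancherel's theorem, $g$ is the characteristic function of a radial probability measure on the plane. Its second and fourth moments are $\|\nabla\varphi\|_2^2\le C\delta^{-2}$ and $\|\nabla^2\varphi\|_2^2\le C\delta^{-4}$. Expanding the cosine gives (\ref{g1}), and hence (\ref{g2}) for $|t|\le c\delta$.

Now let $c\delta\le t\le1$ and $r=1-\delta/4$. Write $z=-t/2+x+iy$ and suppose
\[
|x^2+y^2-(r^2-t^2/4)|\le\delta/32,\qquad t|x|\le\delta/32 .
\]
Then $|z|^2$ and $|z+t|^2$ are within $\delta/16$ of $r^2$, so $\varphi(z)=\varphi(z+t)=Z^{-1}$. Since $5/16\le r^2-t^2/4\le1$, these $z$ fill an area of at least $c\delta\min\{1,\delta/t\}$. Thus $g(t)\ge c\min\{1,\delta/t\}$, which completes (\ref{g2}).

\paragraph{Step 2. The combs.}
Let $q$ be the power of two with $M/4<q\le M/2$. Put $h=N/q$ and $R=q/h$. These are integers, and
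\[
h\ge2,\qquad \frac{\gamma h}{\delta^2}\le4\theta,\qquad 1\le\frac{M^2}{16N}<R\le\frac q2 .
\]
For $0\le l<R$, let $\Gamma_l=\{l,l+q,\dots,l+(h-1)q\}$. The sines $f_\nu(j)=N^{-1/2}e^{2\pi i\nu j/q}$, $0\le\nu<q$, are columns of $F$, and
\[
\mathbf 1_{\Gamma_l}=\sqrt{h/q}\ \sum_{\nu=0}^{q-1}e^{-2\pi i\nu l/q}f_\nu .
\]
So $\ker\A$ contains the vector $w^l$ equal to $1$ on the spikes in $\Gamma_l$, to $-\sqrt{h/q}\,e^{-2\pi i\nu l/q}$ on $f_\nu$, and to zero elsewhere. For different $l$, the spike parts have disjoint supports and the sine parts are orthogonal.

\paragraph{Step 3. The random signal.}
All the following choices are independent. For each $l$, take a fair bit $\tau_l$ and a point $z_l$ uniform on the circle of radius $\sqrt\gamma$. The spikes at $l$ and $l+q$ receive the values $(z_l,0)$ if $\tau_l=0$, and $(0,-z_l)$ if $\tau_l=1$. We call \emph{free} the other $h-2$ spikes of each $\Gamma_l$ and the $q$ sines $f_\nu$. Each free coefficient has density $\varphi^2$. We collect them in a vector $\xi$ and write $\Phi^2$ for its product density. Finally, the spike at $q-1$ receives a uniform phase of modulus one.

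There are $q+R(h-1)+1\le M$ sources, with extreme intensities $\gamma$ and $1$. Given the amplitudes, the phases are independent and uniform. The support determines $\tau$.

Reveal the $z_l$ and the last phase to the decoder. Let $s^l$ be the restriction of $z_lw^l$ to the free coordinates. The vector $\rho+\sum_l\tau_lz_lw^l$ produces the same data as $\rho$, and all its non-free coordinates are now known. Hence the data are a function of
\[
Y=\xi+\sum_l\tau_ls^l ,
\]
and it suffices to bound the probability of guessing $\tau$ from $Y$.

\paragraph{Step 4. The two bounds.}
By (\ref{g2}),
\[
\eta:=\int\Phi(x)\Phi(x\pm s^l)\,dx=g(\sqrt\gamma)^{h-2}\,g\big(\sqrt{\gamma h/q}\big)^{q}\ge e^{-C\theta}.
\]
If all bits but one are revealed, the decoder must choose between two equally likely densities $p_0,p_1$ with $\int\sqrt{p_0p_1}=\eta$. Its error is at least $\frac12\int\min(p_0,p_1)\ge\eta^2/4$, by Cauchy--Schwarz. This is Le Cam's argument, and it gives the first bound in (\ref{success}).

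For the second we may assume $(1+\theta)^2\le cq$, since otherwise the bound exceeds one for large $C$. Put $t^l=(2\tau_l-1)s^l$ and $L_l=\Phi(\xi+t^l)/\Phi(\xi)$. Changing the $l$th bit of the true $\tau$ multiplies its posterior probability by $L_l^2$. The posterior probability of the true $\tau$ is therefore at most
\begin{equation}\label{post}
\Big(\sum_lL_l^2\Big)^{-1}\le R\,\Big(\sum_lL_l\Big)^{-2}.
\end{equation}
Conditionally on $\tau$ and the $z_l$, we have $\E L_l=\eta$ and $\E L_l^2\le1$. For $l\ne l'$,
\[
\E L_lL_{l'}\le\int\Phi(x+t^l)\Phi(x+t^{l'})\,dx=g(\sqrt\gamma)^{2(h-2)}\prod_{\nu=0}^{q-1}g(t^l_\nu-t^{l'}_\nu).
\]
Here $|t^l_\nu|^2/\delta^2\le4\theta/q$, and orthogonality gives $\sum_\nu|t^l_\nu-t^{l'}_\nu|^2=2\gamma h$. Apply (\ref{g1}) to this product and to the sine factors of $\eta^2$. The quadratic terms agree, so $\E L_lL_{l'}\le\eta^2(1+C\theta^2/q)$. Chebyshev's inequality yields
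\[
\Prob\Big(\sum_lL_l<R\eta/2\Big)\le\frac4{R\eta^2}+\frac{C\theta^2}q .
\]
Outside this event, (\ref{post}) is at most $p=4/(R\eta^2)$. The probability that a guess is correct and has posterior probability at most $p$ is itself at most $p$. Thus the decoder succeeds with probability at most
\[
\frac8{R\eta^2}+\frac{C\theta^2}q\le C\,\frac N{M^2}\,e^{C\theta}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{equal}}\label{pf:equal}

Apply Lemma~\ref{lem} with $T=S$, $\zeta_j=\omega_j$ and $s_0=1/(8\mu)$. If the constant in (\ref{rate}) is small, the coefficient of $\|w\|_1$ in (\ref{lem2}) is at most $1/4$.

Let $w=\hat\rho-\rho$, and let $y$ and $u$ be as in the lemma. Since $\rho$ is feasible, $\|\hat\rho\|_1\le\|\rho\|_1$, and so $\|w\|_1\le2\|w_S\|_1$. Also $\|w+Hw\|_\infty=\|\A^*\A w\|_\infty\le2\sigma$, so $|w_j-y_j|\le2\sigma$ on $S$. The constraint $|\hat\rho_j|\le1$ gives $\re(\bar\omega_jw_j)\le1-r_j$, and therefore $u_j\le1-r_j+2\sigma$. By (\ref{lem2}),
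\[
\|w\|_1\le2\|y\|_1+4M\sigma\le128\sum_{j\in S}(1-r_j)+260\,M\sigma+\tfrac12\|w\|_1 .
\]
Rearranging proves the theorem.\qed

\subsection{Proof of Theorem~\ref{almost}}\label{pf:almost}

We use two standard facts. First, a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem). Second, a real $L$-Lipschitz function $f$ of independent uniform phases satisfies $\Prob(|f-\E f|>t)\le2e^{-ct^2/L^2}$ \cite{Led}.

Step 1 follows the rank argument of \cite{Tr10}. The use of a net and a Lipschitz extension in Step 3 is borrowed from \cite{CDPW}. The exchange of two halves in Step 4 is the cross-fitting device of statistics \cite{Che}.

\paragraph{Step 1. Reduction to $2M$ columns.}
Let $V$ be the span of the columns in $S$. Suppose a subspace $V'$ misses some $a_k$ with $k\in S$. Given the other phases, at most one value of $\omega_k$ puts $b$ in $V'$, so $\Prob(b\in V')=0$. Hence, almost surely, $V$ is the intersection of all subspaces that are spanned by columns and contain $b$. The decoder can thus find the nonrandom set $U=\{k:a_k\in V\}\supset S$.

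Let $n=|U|$. The Gram matrix $G$ of these columns has rank at most $M$, so
\[
n^2=(\operatorname{tr}G)^2\le M\operatorname{tr}G^2\le M(n+n^2\mu^2).
\]
For $\eps\le1/2$ this gives $n\le2M$. From now on $\A$ consists of these $n$ columns, and $W=\ker\A$. The data determine the coset $\rho+W$.

\paragraph{Step 2. Two inequalities on the kernel.}
Put $m=\delta^2M$ and
\[
\nn x=\max\big\{|\langle x,y\rangle|:\ \|y\|_2\le1,\ \|y\|_\infty\le1/\sqrt m\big\}.
\]
This norm is invariant under permutations and monotone in the moduli of the entries. It is bounded by $\|x\|_2$ and by $\|x\|_1/\sqrt m$, and
\begin{equation}\label{dual}
|\langle x,y\rangle|\le\nn x\,\max\{\|y\|_2,\ \sqrt m\,\|y\|_\infty\}.
\end{equation}
Say that $\zeta\in\C^T$ \emph{controls} a set $T\subset U$ if, for every $w\in W$, the vector $u=((\re\bar\zeta_jw_j)_+)_{j\in T}$ satisfies
\begin{equation}\label{control}
\|w_T\|_1\le64\|u\|_1+\frac{\|w\|_1}{1000},\qquad
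\nn{w_T}\le12\|u\|_2+C_0\Lambda\frac{\|w\|_1}{\sqrt M}.
\end{equation}
We claim that, for a suitable absolute $C_0$, a random $\zeta$ as in Lemma~\ref{lem} controls a fixed $T$ except with probability $p_0=Ce^{-c\delta/\mu}$.

Apply the lemma with $s_0=\delta/(2000\mu)$, and note that $y=w_T$ for $w\in W$. The first inequality follows from (\ref{lem2}), because $|T|\ln(en/|T|)\le2M$ and $\eps$ is small. For the second, the entries of rank $s<s_0$ have $\ell_1$-norm at most $\delta\|w\|_1$, so they contribute at most $\|w\|_1/\sqrt M$. By (\ref{lem1}), the other entries are bounded by
\[
2u_{(\lceil s/32\rceil)}+C\mu\|w\|_1\frac{\ln(2eM/s)}{\sqrt s}.
\]
The first sequence has $\ell_2$-norm at most $12\|u\|_2$. The sequence $\ln(2eM/s)/\sqrt s$ has $\ell_1$-norm at most $C\sqrt m\ln(1/\delta)$ on $s\le m$, and $\ell_2$-norm at most $C\ln^{3/2}(1/\delta)$ on $m<s\le2M$. Since $\mu=\sqrt{\eps/M}$, the claim follows.

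We may assume $p_0<1/2$, as (\ref{err}) is otherwise trivial. Assign each index of $U$ to $I$ or $J$ by a fair coin, and take auxiliary uniform phases $\omega'_j$. With positive probability, both $\omega'\mathbf 1_I$ and $\omega'\mathbf 1_J$ control $U$. Fix such a partition, which does not depend on the signal's phases. Then (\ref{control}) gives, for all $w\in W$,
\begin{equation}\label{half}
\|w\|_1\le65\|w_I\|_1,\qquad\nn w\le C\Lambda\|w_I\|_2,
\end{equation}
and the same with $J$. In particular, $w_I$ determines $w$.

\paragraph{Step 3. A rough estimate whose error depends only on $\rho_I$.}
Let $Q$ be the orthogonal projection of $\C^I$ onto the orthogonal complement of $\{w_I:w\in W\}$. Let $\mathcal G$ be the set of $x\in(\mathbb T\cup\{0\})^I$ that control their own support. Note that $\mathcal G=-\mathcal G$.

For $x,x'\in\mathcal G$, write $x'-x=w_I+e$ with $w\in W$ and $e=Q(x'-x)$. On the support of $x$ we have $\re\bar x_j(x'_j-x_j)\le0$, so $(\re\bar x_jw_j)_+\le|e_j|$. In the same way $(\re\bar x'_j(-w_j))_+\le|e_j|$ on the support of $x'$. On the rest of $I$, $|w_j|=|e_j|$. The first inequality in (\ref{control}) gives
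\[
\|w_I\|_1\le129\|e\|_1+\|w\|_1/500 .
\]
With (\ref{half}), this implies $\|w\|_1\le C\sqrt M\|e\|_2$. The second inequality in (\ref{control}) then gives $\nn{x'-x}\le C\Lambda\|e\|_2$. Since $\|x'-x\|_\infty\le2$, it follows from (\ref{dual}) that
\begin{equation}\label{bilip}
\|x'-x\|_2\le C\Lambda\|Qx'-Qx\|_2\qquad\text{whenever }\|x'-x\|_2\ge2\sqrt m .
\end{equation}

Choose a maximal $2\sqrt m$-separated subset of $\mathcal G$. By (\ref{bilip}), the map $Qx\mapsto x$ is well defined and $C\Lambda$-Lipschitz on its image under $Q$. Let $D$ be a Lipschitz extension. A vector $z$ within $\sqrt m$ of $\mathcal G$ is within $3\sqrt m$ of the separated set, so
\begin{equation}\label{pilot}
\|D(Qz)-z\|_2\le C\Lambda\sqrt m .
\end{equation}
Replace $D$ by its odd part. This preserves the Lipschitz bound and, since $\mathcal G=-\mathcal G$, also (\ref{pilot}).

For $z\in\C^I$, define $v(z)\in W$ by $v(z)_I=(\mathrm{Id}-Q)(D(Qz)-z)$. Then $v(z+w_I)=v(z)-w$ for $w\in W$. Therefore $\rho+v(\rho_I)$ depends only on the coset $\rho+W$, and the decoder can compute it. The map $v$ is odd, and by (\ref{half}),
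\begin{equation}\label{vlip}
\nn{v(z)-v(z')}\le C\Lambda^2\|z-z'\|_2 .
\end{equation}
Let $E$ be the set of phases in $\mathbb T^{S\cap I}$ that control $S\cap I$. It is symmetric and has probability at least $1-p_0$. On $E$, the vector $\rho_I$ is within $\delta\sqrt M=\sqrt m$ of $\mathcal G$. Hence $v=v(\rho_I)$ satisfies $\nn v\le C\Lambda^2\sqrt m$, by (\ref{pilot}) and (\ref{half}). Applying (\ref{dual}) to the vectors $(|v_j|)$ and $(\min\{|v_j|,1\})$, we get
\begin{equation}\label{vsize}
\sum_j\min\{|v_j|,1\}^2\le C\Lambda^4m\qquad\text{on }E.
\end{equation}

\paragraph{Step 4. Reflection.}
Let $\psi(z)=\chi(|z|)/\bar z$, where $\chi$ vanishes on $[0,1/4]$, equals one on $[1/2,\infty)$ and is linear in between. The function $\psi$ is odd, bounded and Lipschitz. For $j\in J$, set $\hat\rho_j=\psi(\rho_j+v_j)$. For $j\in I$, define $\hat\rho_j$ in the same way with $I$ and $J$ exchanged. The decoder computes
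\[
\A^*b-H\hat\rho=\rho-H(\hat\rho-\rho)
\]
and keeps the entries of modulus greater than $3/8$. It succeeds if $\|H(\hat\rho-\rho)\|_\infty\le1/4$. We fix $k$ and estimate the sum over $J$; the sum over $I$ is treated identically.

Let $\beta_j(z)=\E\,\psi(r_j\omega_j+z)$. This function is odd and $C$-Lipschitz. It vanishes for $|z|\le1/4$. Indeed, if $r_j=0$ this holds by the definition of $\psi$, and if $r_j\ge3/4$ it is (\ref{shell}). Write
\begin{equation}\label{split}
\sum_{j\in J}H_{kj}(\hat\rho_j-\rho_j)=\sum_{j\in J}H_{kj}\big(\hat\rho_j-\rho_j-\beta_j(v_j)\big)+f,\qquad f=\sum_{j\in J}H_{kj}\beta_j(v_j).
\end{equation}

Given $\rho_I$, the terms of the first sum on the right are independent and centered. Since $|\psi(\rho_j)-\rho_j|\le3\delta$, they are bounded by $C\mu(\delta+\min\{|v_j|,1\})$. On $E$, the squares of these bounds add up to at most $C\mu^2\Lambda^4m$, by (\ref{vsize}). By Hoeffding's inequality, this sum exceeds $1/16$ in modulus with conditional probability at most $4\exp(-c/(\mu^2m\Lambda^4))$.

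The term $f$ is an odd function of the phases in $S\cap I$. Take $\omega,\omega'\in E$, with errors $v,v'$. By (\ref{vsize}), the set $T$ where $|v_j|$ or $|v'_j|$ exceeds $1/4$ has at most $C\Lambda^4m$ elements. Only these indices contribute to $f$. By (\ref{dual}) and (\ref{vlip}),
\[
|f(\omega)-f(\omega')|\le C\mu\|(v-v')_T\|_1\le C\mu\Lambda^2\sqrt m\,\nn{v-v'}\le C\mu\Lambda^4\sqrt m\,\|\omega-\omega'\|_2 .
\]
Extend $f$ from $E$ to the whole torus with this Lipschitz constant, and take the odd part of the extension. The result agrees with $f$ on $E$ and has mean zero. By concentration of its real and imaginary parts,
\[
\Prob\big(E\cap\{|f|>1/16\}\big)\le4\exp\big(-c/(\mu^2m\Lambda^8)\big).
\]
Since $\mu^2m=\eps\delta^2$, a union bound over the two halves and the $n\le2M$ pixels, together with the probability $2p_0$ of the two exceptional sets, gives (\ref{err}).\qed

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

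In this proof constants may depend on $\Delta$ and $\kappa$, and $N$ is large.

(i) Let $N'\in(N/2,N]$ be a power of two. The matrix of Theorem~\ref{impossible} in dimension $N'$, padded with zero rows, satisfies (\ref{coh}). Let $M=\lceil C_1M_0\rceil$ with $C_1$ large. If $M>N'$, the claim follows from $M_*\le N$. Otherwise $M_0<N$, so $\gamma<1$, $M\ge4\sqrt{N'}$ and $\theta\le(\ln N)/C_1$. By (\ref{success}), every decoder fails on some admissible amplitudes with probability at least $\frac14N^{-\kappa/2}>N^{-\kappa}$. Hence $M_*<M$.

(ii) Suppose first that $\delta>1/4$, so that $M_0\le\sqrt N+16\gamma N/\ln N$. If $2M\mu<1$, any $2M$ columns have a diagonally dominant Gram matrix, and $b$ determines $\rho$. If $M\le c\gamma N/\ln N$, reduce to at most $2M$ columns by Step 1 of \ref{pf:almost}, which does not use the value of $\delta$. Then threshold, and apply (\ref{thr}) with a union bound. Together these give $M_*\ge cM_0$.

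Now let $\delta\le1/4$. A decoder for a larger $\delta$ also serves a smaller one. For $\delta\le1/\ln N$ we have $M_0=N$ and (\ref{window}) fails, so we may assume $\delta\ge1/\ln N$. The second term of (\ref{err}) is then smaller than any power of $1/N$. Put $x=\delta^2\ln N$ and $\ell=\ln\ln N$. Then $M_0\asymp N\min\{1,1/x\}$ and $\Lambda\le1+\sqrt{\eps\ell^3}$. By Theorem~\ref{almost}, it suffices that $\eps$ and $\eps x\Lambda^8$ be below a small constant. There are three cases.
\begin{itemize}
\item If $x\ge\ell^3$, take $\eps=c/x$. Then $\Lambda\le2$.
\item If $x\le\ell^{-12}$, take $\eps=c$. Then $\Lambda^8\le2^8\ell^{12}$.
\item Otherwise take $\eps=c/\ell^3$. Then $\Lambda\le2$ and $\eps x\le c$.
\end{itemize}
In each case $M=\lfloor\eps N/\Delta^2\rfloor$ gives the stated bound.\qed

\subsection{A one-sided inequality for random phases}\label{pf:lemma}

The next lemma says that, simultaneously for all $w$, the large entries of $Hw$ cannot avoid a family of random half-planes. The proof uses Maurey's sampling argument \cite{Pis}. As in \cite{HR}, the approximation is required to hold only on most coordinates.

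\begin{lemma}\label{lem}
Let $H$ be a $K\times K$ matrix with entries of modulus at most $\mu$. Let $T$ be a set of $d\ge1$ indices, and let $s_0>0$. Let $\zeta_j$, $j\in T$, be independent, with $|\zeta_j|\le1$ and
\begin{equation}\label{ball}
\Prob\big(\re(\bar\zeta_jz)\ge|z|/2\big)\ge1/6\qquad\text{for all }z\in\C .
\end{equation}
For $w\in\C^K$, put $y=-(Hw)_T$ and $u_j=(\re\bar\zeta_jy_j)_+$. With probability at least $1-201e^{-s_0/200}$, for all $w$ and all integers $s_0\le s\le d$,
\begin{equation}\label{lem1}
y_{(s)}\le2u_{(\lceil s/32\rceil)}+C\mu\|w\|_1\sqrt{\frac{\ln(ed/s)\,\ln(eK/s)}{s}} .
\end{equation}
On the same event, for all $w$,
\begin{equation}\label{lem2}
\|y\|_1\le64\|u\|_1+\Big(\mu s_0+C\mu\sqrt{d\ln(eK/d)}\Big)\|w\|_1 .
\end{equation}
\end{lemma}

A uniform phase satisfies (\ref{ball}) with $1/3$ in place of $1/6$. So (\ref{ball}) also holds for a uniform phase multiplied by an independent fair bit.

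\begin{proof}
By homogeneity, take $\|w\|_1=1$. Then $\|y\|_\infty\le\mu$. Fix $s$, and put $L=\ln(eK/s)$ and $p=\lfloor c_1s/L\rfloor$, where $c_1$ is a small absolute constant. If $p=0$, then (\ref{lem1}) follows from $\|y\|_\infty\le\mu$. Assume $p\ge1$.

Let $h_k$ be the $k$th column of $H$, restricted to $T$. Splitting $w$ into real and imaginary parts shows that $y$ is a convex combination of the $4K$ vectors $\pm2h_k$, $\pm2ih_k$. Let $\mathcal Y$ be the set of averages of $p$ such vectors, with repetitions allowed. It does not depend on $w$ or $\zeta$. For small $c_1$,
\[
\ln|\mathcal Y|\le\ln\binom{4K+p-1}p\le p\ln\frac{5eK}p\le c_1s\Big(2+\ln\frac5{c_1}\Big)\le\frac s{200}.
\]
Draw $p$ vectors independently according to the convex combination, and let $\tilde y$ be their average. Hoeffding's inequality gives $\Prob(|\tilde y_j-y_j|>t)\le4\exp(-pt^2/(16\mu^2))$. This equals $s/(100d)$ for
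\[
t=4\mu\sqrt{\ln(400d/s)/p}\le C\mu\sqrt{L\ln(ed/s)/s}.
\]
Hence, for each $w$, some $\tilde y\in\mathcal Y$ is within $t$ of $y$ on all but $s/100$ coordinates.

We now use the randomness of $\zeta$. For each $\tilde y\in\mathcal Y$, fix a set of $\lceil s/2\rceil$ coordinates of largest modulus. Count those among them with $\re(\bar\zeta_j\tilde y_j)\ge|\tilde y_j|/2$. The count is a sum of independent indicators with mean at least $s/12$. By Chernoff's inequality, it is below $s/24$ with probability at most $e^{-s/96}$. So, outside an event of probability $e^{-s/200}$, the count is at least $s/24$ for every $\tilde y\in\mathcal Y$.

Assume this, and take any $w$ with its approximation $\tilde y$. At least $99s/100$ coordinates satisfy $|\tilde y_j|\ge y_{(s)}-t$, so the $\lceil s/2\rceil$ largest ones do. Consequently, at least $s/24-s/100\ge s/32$ coordinates satisfy
\[
u_j\ge\re(\bar\zeta_j\tilde y_j)-t\ge\tfrac12(y_{(s)}-t)-t .
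\]
Thus $y_{(s)}\le2u_{(\lceil s/32\rceil)}+3t$, which is (\ref{lem1}). Summing $e^{-s/200}$ over $s\ge s_0$ gives the stated probability.

To obtain (\ref{lem2}), bound $y_{(s)}$ by $\mu$ for $s<s_0$ and sum (\ref{lem1}) over the other $s$. Each entry of $u$ occurs at most $32$ times. For the last term, use $\ln(eK/s)\le\ln(eK/d)\ln(ed/s)$ and $\sum_{s\le d}\ln(ed/s)/\sqrt s\le C\sqrt d$.
\end{proof}

\end{document}
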